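\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pint}{\phi^{\mathrm{int}}}
\newcommand{\prel}{\phi^{\mathrm{rel}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\title{Solving Optimal Experimental Design beyond the Integrality Gap\\ with Integer Relations and Chebyshev Interpolation}
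\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study A- and D-optimal sensor placement on a mesh of $n$ points in $d$ dimensions, for a Bayesian inverse problem whose forward map is an integral operator with an analytic kernel. Yu and Anitescu compute, at an estimated cost of $\mO(n\log^2 n)$, a binary design whose error tends to zero. For every $\delta>0$ we give a deterministic algorithm that runs in time $\mO(n^{1-1/d+\delta})$ and comes within $n^{-2}\exp(-c(\log n)^{1/(d+1)})$ of the binary optimum. This error is smaller than the worst-case integrality gap, which has order $n^{-2}$. For $d\ge2$, under the Exponential Time Hypothesis, no polynomial-time algorithm can improve the exponent $1/(d+1)$.
\end{abstract}

\noindent\textbf{AMS Subject Classification:} 62K05, 90C11, 90C60, 65D05

\section{Introduction}\label{sec:intro}

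Deciding where to put a limited number of sensors is a basic task of optimal experimental design \cite{puke}. When the candidate locations come from a mesh, each refinement adds binary decisions. We ask how accurately these decisions can be optimized as the mesh is refined, and at what cost.

We work in the setting of Yu and Anitescu \cite{YAsqp,YAsur}. An unknown function $u_0$ is observed through
\[
u(x)=\int_{[0,1]^d}f(x,y)u_0(y)\,\mathrm{d}y,\qquad x\in[0,1]^d .
\]
The mesh points $x_1,\dots,x_n$ are the centers of the $n=\nu^d$ cubes of side $1/\nu$, and the discrete forward map is $F(i,j)=f(x_i,x_j)/n$. The prior and the noise are Gaussian, with covariances proportional to the identity. After rescaling $f$ and the objective by constants, the A-optimal design problem with $1\le n_0<n$ sensors is
\begin{equation}\label{eq:doe}
\begin{array}{rl}
\min & \phi(w)=\tr\big(F^TWF+\Id_n\big)^{-1},\qquad W=\diag(w),\\[2pt]
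\text{s.t.} & w\in\{0,1\}^n,\quad \one^Tw=n_0 .
\end{array}
\end{equation}
A \emph{design} is a vector $w\in[0,1]^n$ with $\one^Tw=n_0$. We write $\pint$ for the minimum of $\phi$ over binary designs and $\prel$ for its minimum over all designs. Their difference is the integrality gap.

Yu and Anitescu \cite{YAsqp} compress $F$ by Chebyshev interpolation, solve the relaxation by sequential quadratic programming, and apply the sum-up rounding of \cite{YAsur}. Their main theorem says that for analytic $f$ the resulting design $z$ satisfies $\phi(z)-\prel\to0$. It states no rate, and their cost estimate $\mO(n\log^2n)$ assumes that the iteration counts stay bounded.

Known error bounds for sum-up rounding are at best of first order in the cell volume \cite{SBD,KMU}. A loss of second order is classical for designs with repetitions, because the linear term vanishes at a relaxed optimum \cite[Chapter 12]{puke}; the same cancellation is used for bit allocation in \cite{KTT}. These results, like the rounding theorems of \cite{ALSW,LZ}, compare the output with the relaxation, so they cannot certify an error below the integrality gap. Other methods aim at the binary optimum directly, through the ordering of the gradient \cite{Aarset}, a quadratic model at the relaxed optimum \cite{FH}, or branch and bound \cite{HBP}. They do not come with both an error bound and a polynomial running time. One can also view \eqref{eq:doe} as an integer program with few constraints that may be violated slightly, as studied in \cite{BCCJZ}. However, truncation errors add up over the $n$ points, so about $\log^dn$ moment constraints are needed, and direct dynamic programming takes time $\exp(\mO(\log^{d+1}n))$.

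We keep the analyticity hypothesis of \cite{YAsqp} and add no nondegeneracy assumption. For $\log\log n\le L\le\frac12\log n$, our algorithm returns a binary design $z$ with
\begin{equation}\label{eq:intro}
\phi(z)\le\pint+e^{-L}n^{-2}\qquad\text{in time}\qquad n^{1-1/d}\exp\big(\mO(L^{d+1})\big);
\end{equation}
see Theorem \ref{thm:main}. Taking $L$ to be a small multiple of $(\log n)^{1/(d+1)}$ improves on \cite{YAsqp} in three ways. The quantity $\phi(z)-\prel$ is $\mO(n^{-2})$ in every dimension, which is the best possible order. The distance to the binary optimum is $o(n^{-2})$. The running time is proved and is sublinear in $n$, which is possible because $z$ is returned as a list of intervals of mesh points. Under the Exponential Time Hypothesis, the term $L^{d+1}$ in \eqref{eq:intro} is optimal up to a factor $\log L$; see Theorem \ref{thm:lower}.

The difficulty is that a very large number of mesh points may be almost tied in the gradient, so that an optimal binary design can be far from a given relaxed solution. We group the tied points into blocks and find short integer relations among their information matrices. The relations leave only $\mO(L^d)$ integrality constraints, however large $n$ is. The remaining decisions are either enumerated or convexified at a negligible loss.

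The text treats A-optimal design, and Appendix \ref{app:D} extends every result to D-optimal design. In \S\ref{sec:interp} we compress the problem. We describe the algorithm in \S\ref{sec:algo} and prove \eqref{eq:intro} in \S\ref{sec:error}. The lower bounds are in \S\ref{sec:lower}, and \S\ref{sec:disc} discusses what remains open.

\section{Objective and Moment Approximations with Chebyshev Interpolation}\label{sec:interp}

Fix $\rho,c_f>0$, and let $\cD$ be the open $\rho$-neighborhood of $[0,1]$ in $\mathbb{C}$. Let $\cK$ be the class of real kernels on $[0,1]^{2d}$ that extend holomorphically to $\cD^{2d}$ with $|f|\le c_f$. Every kernel analytic on the closed cube lies in such a class. All constants depend only on $d$, $\rho$ and $c_f$, and $\asymp$ denotes equality up to constant factors. We assume that $n$ exceeds a constant, since smaller instances can be solved by enumeration.

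The kernel is given by an oracle that returns its value at a rational point to a requested number of bits. Time is counted in bit operations and includes writing the queries and reading the answers. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

\subsection{Derivatives for A-optimal Design}

For a symmetric matrix $X$ let $Y=(\Id+X)^{-1}$ and $\Phi(X)=\tr Y$. Then
\[
\nabla\Phi(X)=-Y^2,\qquad D^2\Phi(X)[U,U]=2\|Y^{1/2}UY\|^2,\qquad D^3\Phi(X)[U,U,U]=-6\tr\big((YU)^3Y\big).
\]
If the spectrum of $X$ lies in $[-\frac12,\mO(1)]$, it follows that
\begin{equation}\label{eq:deriv}
D^2\Phi(X)[U,U]\asymp\|U\|^2,\qquad D^3\Phi(X)[U,U,U]=\mO(\|U\|^3),
\end{equation}
with constants independent of the size of $X$.

\subsection{Chebyshev Interpolation of the Kernel}

Let $T_\beta$, $\beta\in\Z_{\ge0}^k$, be the tensor Chebyshev polynomials on $[0,1]^k$, so that $T_0=1$ and $|T_\beta|\le1$. We use the following classical fact, obtained by applying \cite[Theorems 8.1 and 8.2]{Tref} in each variable. There is $c_0>0$ such that a holomorphic function bounded by $\mO(1)$ on $\cD^k$, $k\le2d$, has Chebyshev coefficients $\mO(e^{-c_0\|\beta\|_1})$, and its Chebyshev interpolant of degree $q$ in each variable has uniform error $\mO(e^{-c_0q})$. Testing against unit vectors extends this to vector-valued functions.

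The \emph{moments of order $q$} of $t\in\R^n$ are the $(q+1)^d$ numbers $\sum_it_iT_\beta(x_i)$ with $\beta\in\{0,\dots,q\}^d$. We write $|t|_q$ for the largest of their absolute values.

\begin{claim}\label{cl:compress}
In time $(\log n)^{\mO(1)}$ one can compute a polynomial map $a:\R^d\to\R^N$ with rational coefficients, degree $\mO(\log n)$ and $N\asymp\log^dn$, with the following properties. Put
\[
A_i=a(x_i)a(x_i)^T,\qquad \cA t=\sum_it_iA_i,\qquad \phi_s(w)=\Phi(\cA w/n)+n-N .
\]
Then for all $w\in[0,1]^n$, $t\in\R^n$ and $q\ge0$,
\begin{gather}
|\phi(w)-\phi_s(w)|=\mO(n^{-7}),\label{eq:surrogate}\\
\|A_i\|=\mO(1),\qquad\|A_i-A_j\|=\mO(\|x_i-x_j\|),\label{eq:lip}\\
\|\cA t\|=\mO\big(|t|_q+(e^{-c_0q}+n^{-7})\|t\|_1\big).\label{eq:moments}
\end{gather}
\end{claim}

\begin{proof}
As in \cite{YAsqp}, interpolate $f$ in all $2d$ variables. A degree of order $\log n$, which is less than $\nu$, gives uniform error at most $n^{-7}$. Write the interpolant as $\sum_{l=1}^Na_l(x)P_l(y)$, where the tensor polynomials $P_l$ are orthonormal for the uniform probability measure on the mesh. Gram--Schmidt orthogonalization needs only power sums of consecutive integers, which have closed forms. Hence the coefficients of $a$ can be computed in polylogarithmic time, to a precision that changes $a$ by at most $n^{-7}$ on the cube.

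Let $\hat f(x)=n^{-1/2}(f(x,x_j))_{j=1}^n$ and $P=(n^{-1/2}P_l(x_j))_{j,l}$. Then $P^TP=\Id_N$, $\|\hat f(x)-Pa(x)\|=\mO(n^{-7})$, and $F^TWF=n^{-1}\sum_iw_i\hat f(x_i)\hat f(x_i)^T$. Thus $F^TWF$ and $P(\cA w/n)P^T$ differ by $\mO(n^{-7})$ in trace norm. On positive semidefinite matrices $\nabla\Phi$ has operator norm at most one, which gives \eqref{eq:surrogate}.

The function $P^T\hat f(x)\hat f(x)^TP$ is holomorphic with norm at most $c_f^2$ on $\cD^d$, and its value at $x_i$ is $A_i+\mO(n^{-7})$. Cauchy's estimate gives \eqref{eq:lip}, because distinct mesh points are at least $1/n$ apart. Splitting the Chebyshev series of this function into the terms with $\beta\in\{0,\dots,q\}^d$ and the rest gives \eqref{eq:moments}.
\end{proof}

\subsection{Computing along Mesh Lines}

A \emph{run} is a set of consecutive mesh points on a line parallel to the first axis. It is stored by its endpoints. The whole mesh consists of $n^{1-1/d}$ runs. We store sets as sorted lists of runs, and vectors as lists of runs on which they are constant.

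\begin{lemma}\label{lem:runs}
Let $S$ be a disjoint union of $s$ runs. Let $p_1,\dots,p_k$ be rational polynomials whose dense encodings have total length at most $\ell$, where $\ell\ge\log n$. Each of the following takes time $s\,\ell^{\mO(1)}$.
\begin{enumerate}
\item[(a)] Compute $\sum_{i\in S}p_1(x_i)$, and split $S$ according to the sign of $p_1$.
\item[(b)] Select a prescribed number of points of $S$ with the smallest values of $p_1$.
\item[(c)] Given $w\in[0,1]^S$ that is constant on each run, with a common denominator of at most $\ell$ bits, find $w'\in[0,1]^S$ with at most $k$ fractional entries and $\sum_i(w_i'-w_i)p_j(x_i)=0$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a run, $p_1$ is a univariate polynomial. Power sum formulas and real root isolation give (a). The values of $p_1$ on the mesh are fractions with a common denominator and $\ell^{\mO(1)}$ bits. Bisection on a threshold, with ties broken in mesh order, therefore gives (b).

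For (c) we apply Carath\'eodory's reduction to groups of points, as in \cite{LL}. While more than $k$ runs have fractional values, choose between $k+1$ and $2k$ of them, including all whose current fractional value differs from the original one. Replace their values by a vertex of the polytope of values in $[0,1]$ that preserve the $k$ sums. At most $k$ of the chosen runs stay fractional. When at most $k$ fractional runs remain in total, cut each in half and continue. After $\lceil\log_2n\rceil$ such rounds they are single points. This takes $\mO(s+\log n)$ linear programs. Every run outside the current program has its original value or a binary one, so each program has encoding length $\ell^{\mO(1)}$.
\end{proof}

We also use two standard results on a rational polytope in $\R^p$ whose vertices have encoding length at most a given $\ell$. Both algorithms are deterministic, and their bounds count time and oracle calls.
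\begin{itemize}
\item[(T1)] Linear optimization and separation are equivalent in time $(p\ell)^{\mO(1)}$. With either oracle one can write a rational point of the polytope as a convex combination of $p+1$ vertices, in polynomial time. One can also minimize an efficiently computable convex Lipschitz function over the polytope to accuracy $\varepsilon$, in time polynomial also in $\log(1/\varepsilon)$ \cite[Theorems 6.4.9, 6.5.11 and 4.3.13]{GLS}.
\item[(T2)] With a separation oracle one can find an integer point of the polytope, or report that there is none, in time $(p+1)^{\mO(p)}\ell^{\mO(1)}$. This is the oracle form of the algorithms of Lenstra and Kannan \cite[Chapter 7]{Dadush}.
\end{itemize}
By (T1), oracles remain available after adding explicit variables and constraints and after projecting. The points of a convex combination can be taken among the answers of the optimization oracle, because the membership test runs identically on the convex hull of the answers it receives.

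\section{Mixed-Integer Programs with Few Integer Variables}\label{sec:algo}

The algorithm has an integer accuracy parameter $R$ with
\[
(\log n)^{3d}\le R\le n^{2/3}.
\]
Set $q_0=\lceil(7/c_0)\log R\rceil$ and $K=8(q_0+1)^d\asymp\log^dR$. For large $n$ we have $N^2+K+1\le R$.

\subsection{A Local Model of the Objective}

Linear optimization over the polytope $\{\cA w/n:w\text{ a design}\}$ means selecting the $n_0$ smallest values of a polynomial. Extend $\Phi$ to a convex Lipschitz function on all symmetric matrices, by using $1-\lambda$ in place of $1/(1+\lambda)$ for eigenvalues $\lambda<0$. By Lemma \ref{lem:runs} and (T1), in time $n^{1-1/d}(\log n)^{\mO(1)}$ we obtain a rational matrix $X_0=\cA w^0/n$ of polylogarithmic encoding length, where $w^0$ is a design with
\begin{equation}\label{eq:w0}
\phi_s(w^0)\le\phi_s(w)+n^{-4}\qquad\text{for all designs }w .
\end{equation}
Define $\gamma_i=n\langle\nabla\Phi(X_0),A_i\rangle$ and $U(w)=\cA w-nX_0$. The number $\gamma_i$ is the value at $x_i$ of a known rational polynomial. The scaled objective is
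\begin{equation}\label{eq:excess}
\cE(w):=n^2\big(\phi_s(w)-\phi_s(w^0)\big)=\gamma^T(w-w^0)+Q(U(w)),
\end{equation}
where $Q(U)=n^2\big(\Phi(X_0+U/n)-\Phi(X_0)\big)-n\langle\nabla\Phi(X_0),U\rangle$. By \eqref{eq:deriv}, at $U=U(w)$ we have
\begin{equation}\label{eq:Q}
Q(U)\asymp\|U\|^2,\qquad\|\nabla Q(U)\|=\mO(\|U\|).
\end{equation}

Let $\cU$ be the set of symmetric $N\times N$ matrices with entries in $[-N,N]$. On $\cU$ we have $Q(U)=\frac12D^2\Phi(X_0)[U,U]+\mO(N^6/n)$. A rational $LDL^T$ factorization writes this quadratic form as a sum of at most $N^2$ terms $\kappa_l\lambda_l(U)^2$, with rational linear forms $\lambda_l$ scaled so that $\kappa_l\in[1,4]$. Then $|\lambda_l(U)|=\mO(R)$ on $\cU$. Replace each square by the maximum of its tangents at the multiples of $1/R$ in this range. This changes each term by at most $R^{-2}$. We obtain a convex piecewise linear function $\tilde\cE$ of $\cA w$, described by a linear program of size $R^{\mO(1)}$, with
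\begin{equation}\label{eq:model}
|\tilde\cE(w)-\cE(w)|=\mO(1/R)\qquad\text{whenever }U(w)\in\cU .
\end{equation}

\subsection{Blocks and Integer Relations}

Let $z^\circ$ be a binary design that selects the $n_0$ smallest $\gamma_i$. Let $\bar\gamma$ be the largest selected value, and put $r_i=|\gamma_i-\bar\gamma|$. Every design $w$ satisfies
\begin{equation}\label{eq:reduced}
\gamma^T(w-z^\circ)=\sum_ir_i\,|w_i-z_i^\circ| .
\end{equation}
A mesh point is \emph{cheap} if $r_i\le R^{-6d-3}$, and \emph{expensive} otherwise.

Partition the unit cube into \emph{coarse cells} of side $R^{-6}$, and subdivide these into \emph{fine cells} of side $R^{-6d-5}$. The cheap points of a coarse cell form a \emph{block} if there are at least $3R^3$ of them. Let $S_1,\dots,S_M$ be the blocks, so $0\le M\le R^{6d}$. For each $j$ fix a point $i\in S_j$ and put $\bar A_j=A_i$.

A \emph{relation} is a nonzero vector $y\in\Z^M$ with at most $K$ nonzero entries such that
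\[
\|y\|_\infty\le R,\qquad\sum_jy_j=0,\qquad\Big\|\sum_jy_j\bar A_j\Big\|\le R^{-4}.
\]
All relations can be listed in time $R^{\mO(K)}$. The next claim is the pigeonhole argument of Siegel's lemma; compare its use for integer programs in \cite{ES}.

\begin{claim}\label{cl:relation}
Every set of $K$ block indices contains the support of a relation.
\end{claim}

\begin{proof}
Put weights from $\{0,\dots,R\}$ on the $K$ fixed points, in all $(R+1)^K$ ways. Each moment of order $q_0$ lies in $[-R^2,R^2]$, which is covered by at most $R^8$ intervals of length $R^{-5}$. This gives at most $R^{8(q_0+1)^d}=R^K$ boxes, so two weight vectors have their moments in the same box. Their difference $y$ has all moments of order $q_0$ bounded by $R^{-5}$. In particular the integer $\sum_jy_j$ is zero. Since $\|y\|_1\le R^2$, \eqref{eq:moments} gives $\|\sum_jy_j\bar A_j\|=\mO(R^{-5})$, which is at most $R^{-4}$ for large $n$.
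\end{proof}

Call $\cI\subseteq\{1,\dots,M\}$ \emph{independent} if it does not contain the support of a relation. By the claim, $|\cI|<K$. An independent set divides the other indices into two classes.
\begin{itemize}
\item An index $j\notin\cI$ is \emph{dependent} if some relation is supported in $\cI\cup\{j\}$. We fix such a relation $y^j$, with its sign chosen so that $\mu_j:=y^j_j\in\{1,\dots,R\}$.
\item Every other index $j\notin\cI$ is \emph{isolated}.
\end{itemize}
A \emph{pattern} for $\cI$ is a set $H$ of isolated indices such that no relation supported on the isolated indices is both nonpositive on $H$ and nonnegative outside $H$. It will record which isolated blocks are almost full.

\begin{claim}\label{cl:patterns}
All pairs $(\cI,H)$ of an independent set and a pattern can be listed in time $R^{\mO(K)}$.
\end{claim}

\begin{proof}
There are at most $(M+1)^K$ independent sets. Fix one. Any set $X$ of $K$ isolated indices supports a relation $y$, and no pattern satisfies $H\cap X=\{j:y_j<0\}$. So the patterns shatter no set of size $K$, and by the Sauer--Shelah lemma \cite{Sauer} there are at most $(M+1)^K$ of them.

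The same definition and bound apply to each initial segment of the isolated indices, and a pattern restricts to a pattern of the segment. We can therefore add one index at a time, testing both extensions of each pattern against the list of relations.
\end{proof}

\subsection{Reserved Points and Dynamic Programming}

Fix an independent set $\cI$. A \emph{piece} is the intersection of a block with a fine cell. We reserve a set $V$ consisting of the following points. Whenever fewer points are available than a rule asks for, we take them all.
\begin{enumerate}
\item[(V1)] All cheap points outside the blocks.
\item[(V2)] In each fine cell, and separately for $z^\circ_i=0$ and $z^\circ_i=1$, the $R^{6d+4}$ expensive points with the smallest $r_i$.
\item[(V3)] In each piece of an isolated block, $R^2$ points.
\item[(V4)] In each piece of a dependent block $S_j$, between $\mu_j$ and $2\mu_j-1$ points, so that the number of unreserved points in the piece is divisible by $\mu_j$.
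\end{enumerate}
Then $|V|=R^{\mO(1)}$. Splitting off a remainder as in (V4) is a standard device for bounded knapsack problems. A reserve that repairs rounding errors is also used for exact integer programming in \cite{CMZ}.

\begin{claim}\label{cl:dp}
In time $R^{\mO(K)}$ one can construct a list $\mathcal L\subseteq\{0,1\}^V$ such that for every $v\in\{0,1\}^V$ some $v'\in\mathcal L$ satisfies
\[
\one^Tv'=\one^Tv,\qquad\gamma^Tv'\le\gamma^Tv,\qquad\|\cA(v'-v)\|=\mO(1/R).
\]
\end{claim}

\begin{proof}
Assume $V\ne\emptyset$, and choose $q=\mO(\log R)$ with $e^{-c_0q}|V|\le1/R$. Round each $T_\beta(x_i)$, for $\beta\in\{0,\dots,q\}^d$ and $i\in V$, to the nearest multiple of $1/(R|V|)$. Call the resulting rounded moments of $v$ its signature. There are at most $(2R|V|^2+1)^{(q+1)^d}=R^{\mO(K)}$ signatures.

Both the signature and $\gamma^Tv$ are additive over points. Processing the points one at a time, we can thus keep a vector of least $\gamma^Tv$ for every attainable signature. Two vectors with the same signature have the same sum, since $T_0=1$ is not changed by rounding. They also satisfy $|v'-v|_q\le1/R$. Now apply \eqref{eq:moments}.
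\end{proof}

\subsection{Solving and Rounding the Mixed-Integer Program}\label{sec:milp}

Write $S_j'=S_j\setminus V$ and $k_j(w)=\sum_{i\in S_j'}w_i$. Note that $S_j'=S_j$ for $j\in\cI$. Given a pattern $H$ and $v\in\mathcal L$, let $Z=Z(\cI,H,v)$ be the set of $z\in\{0,1\}^n$ such that
\begin{itemize}
\item $z=v$ on $V$, and $z=z^\circ$ on the unreserved expensive points;
\item for isolated $j$, $z=1$ on $S_j'$ if $j\in H$, and $z=0$ on $S_j'$ otherwise;
\item for dependent $j$, $k_j(z)$ is divisible by $\mu_j$;
\item for $j\in\cI$, $R^2\le k_j(z)\le|S_j|-R^2$.
\end{itemize}
The budget is not imposed here, so $Z$ is a Cartesian product over the blocks. Define the linear maps
\[
\xi_i(w)=k_i(w)-\sum_{j\text{ dependent}}y^j_i\,\frac{k_j(w)}{\mu_j}\quad(i\in\cI),\qquad\Psi(w)=\big(\xi(w),\one^Tw,\cA w\big).
\]
The vector $\xi$ is integral on $Z$. It does not change when a real multiple of some $y^j$ is added to the vector of counts $k(w)$. The map $\Psi$ has at most $R$ coordinates. We consider the program
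\begin{equation}\label{eq:milp}
\begin{array}{rl}
\min & \tilde\cE(w)\\[2pt]
\text{s.t.} & w\in\conv Z,\quad\one^Tw=n_0,\quad U(w)\in\cU,\quad\xi(w)\in\Z^{\cI}.
\end{array}
\end{equation}

\begin{claim}\label{cl:milp}
In time $n^{1-1/d}R^{\mO(K)}$ one can either report that \eqref{eq:milp} is infeasible, or find a feasible point within $1/R$ of its optimum, as a convex combination of at most $R+1$ members of $Z$.
\end{claim}

\begin{proof}
The program depends on $w$ only through $\Psi(w)\in\conv\Psi(Z)$. The vertices of this polytope have encoding length $R^{\mO(1)}$.

Minimizing a linear function of $\Psi(z)$ over $Z$ splits into one problem per block. On a block that is not fixed, we minimize $\sum_{i\in S_j'}p_j(x_i)z_i$ for some polynomial $p_j$, subject to a condition on the count $k_j(z)$. For a given count it is optimal to select the smallest values. The resulting sum is convex in the count, and is least at the number of negative values. So we need to compare only the nearest allowed counts below and above this number. By Lemma \ref{lem:runs}, this is an optimization oracle whose cost is $n^{1-1/d}$ times a polynomial in $R$ and the query length.

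By (T1), we get a separation oracle for the set of $\xi$ attained under the continuous constraints of \eqref{eq:milp} and a bound on $\tilde\cE$. We apply (T2) in dimension $|\cI|<K$ and bisect on the bound, which ranges over an interval of length $n^{\mO(1)}$. Once the integer vector $\xi$ is found, (T1) gives the remaining coordinates and the convex combination, with coefficients of $R^{\mO(1)}$ bits.
\end{proof}

We round the computed point $w=\sum_l\theta_lz^l$ in three steps.

\medskip\noindent\textbf{Step 1.} Give each block that is dependent or in $\cI$ its own copy of the probability vector $\theta$. Among all such families of probability vectors that produce the same $\Psi(w)$, compute a vertex. There is one equation per block and at most $R$ further equations. Hence at most $R$ blocks use more than one $z^l$. This is the Shapley--Folkman argument \cite{Starr}. The new $w$ still lies in $\conv Z$, because $Z$ is a product.

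\medskip\noindent\textbf{Step 2.} For dependent $j$ let $\tau_j$ be the fractional part of $k_j(w)/\mu_j$. At most $R$ of these numbers are nonzero. Change the vector of counts to $k(w)-\sum_j\tau_jy^j$, scaling $w$ on $S_j'$ to lower a count and scaling $1-w$ to raise one. The new counts are attainable. Indeed, each dependent count is rounded down to a multiple of $\mu_j$, and each count in $\cI$ moves by at most $R^2$. The budget and $\xi$ are unchanged. Since $\xi$ is integral, all counts are now integers.

\medskip\noindent\textbf{Step 3.} At most $R+K\le2R$ blocks contain fractional entries. On each of them, use Lemma \ref{lem:runs}(c) to leave at most $N^2+1\le R$ fractional entries without changing the count or $\cA w$. Round these entries in any way that preserves the count.

\medskip
The result is a binary design. The three steps take time $n^{1-1/d}R^{\mO(1)}$. Algorithm \ref{alg:main} collects the whole procedure.

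\begin{algorithm}[ht]
\caption{A binary design for \eqref{eq:doe}, with accuracy parameter $R$}\label{alg:main}
\begin{enumerate}
\item Compute the interpolant $a$, the matrix $X_0$, the model $\tilde\cE$, the blocks and the relations.
\item For each independent set $\cI$, compute $V$, $\mathcal L$ and the patterns.
\item For each triple $(\cI,H,v)$ with $H$ a pattern and $v\in\mathcal L$, solve \eqref{eq:milp} to accuracy $1/R$. If it is feasible, round the solution by Steps 1--3.
\item Return the rounded design with the least $\phi_s$, as a list of runs.
\end{enumerate}
\end{algorithm}

The cheap points, blocks, pieces and reserved points are obtained from Lemma \ref{lem:runs}, and are described by $n^{1-1/d}R^{\mO(1)}$ runs. There are $R^{\mO(K)}$ triples. The total running time is therefore
\begin{equation}\label{eq:time}
n^{1-1/d}R^{\mO(K)}=n^{1-1/d}\exp\big(\mO(\log^{d+1}R)\big).
\end{equation}

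\section{Error Analysis -- Convergence below the Integrality Gap}\label{sec:error}

Let $z^*$ minimize $\phi_s$ over binary designs. We first show that $\cE(z^*)=\mO(1)$, so that the local model applies to $z^*$. We then move $z^*$ into one of the sets $Z(\cI,H,v)$ at a cost of $\mO(1/R)$.

\subsection{Comparing the Binary and Relaxed Problems}

The first claim combines iterated rounding in the manner of Beck and Fiala \cite{BF} with the cancellation of the linear term mentioned in \S\ref{sec:intro}.

\begin{claim}\label{cl:gap}
We have $\cE(z^*)\le\mO(1)$ and $\pint-\prel=\mO(n^{-2})$.
\end{claim}

\begin{proof}
Let $w^*$ minimize $\phi_s$ over all designs, and put $w^{(\nu-1)}=w^*$. For $q=\nu-2,\dots,0$, obtain $w^{(q)}$ from $w^{(q+1)}$ as follows. While more than $(q+1)^d$ entries are fractional, some nonzero vector supported on them has zero moments of order $q$. Move along it until an entry becomes binary.

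Then $\|w^{(q)}-w^{(q+1)}\|_1\le(q+2)^d$. The last vector $z=w^{(0)}$ has sum $n_0$ and at most one fractional entry, so it is binary. By \eqref{eq:moments},
\[
\|\cA(z-w^*)\|\le\sum_{q=0}^{\nu-2}\mO\big(e^{-c_0q}+n^{-7}\big)(q+2)^d=\mO(1).
\]
By optimality, $\nabla\phi_s(w^*)$ is constant on the fractional entries of $w^*$. The vector $z-w^*$ is supported on those entries and sums to zero, so $\nabla\phi_s(w^*)^T(z-w^*)=0$. Hence \eqref{eq:deriv} gives $\phi_s(z)-\phi_s(w^*)=\mO(n^{-2})$. Both assertions follow, the second by \eqref{eq:surrogate}.
\end{proof}

Call a change $t\in\R^n$ \emph{negligible} if $\gamma^Tt\le\mO(1/R)$ and $\|\cA t\|=\mO(1/R)$. A sum of a bounded number of negligible changes is negligible.

\begin{claim}\label{cl:local}
Let $w$ be a design with $\cE(w)\le\mO(1)$. Then
\[
\|U(w)\|=\mO(1),\qquad\sum_ir_i|w_i-z_i^\circ|=\mO(1).
\]
If $t$ is negligible and $w+t$ is a design, then $\cE(w+t)\le\cE(w)+\mO(1/R)$.
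\end{claim}

\begin{proof}
Let $w'$ be any design. Since $\|U(w')/n\|=\mO(1)$, \eqref{eq:w0} and \eqref{eq:deriv} give
\[
-n^{-4}\le\phi_s\big(w^0+n^{-2}(w'-w^0)\big)-\phi_s(w^0)\le n^{-4}\gamma^T(w'-w^0)+\mO(n^{-4}).
\]
Thus $\gamma^T(w'-w^0)\ge-\mO(1)$. Taking $w'=w$ in this inequality bounds $Q(U(w))$ by \eqref{eq:excess}, and hence bounds $\|U(w)\|$ by \eqref{eq:Q}. Taking $w'=z^\circ$ and using $Q\ge0$ gives $\gamma^T(w-z^\circ)\le\cE(w)+\mO(1)$, which is the second bound by \eqref{eq:reduced}. The last assertion follows from \eqref{eq:excess} and the gradient bound in \eqref{eq:Q}.
\end{proof}

\subsection{Restriction and Rounding Errors}

\begin{claim}\label{cl:moves}
Let $t$ be supported on the blocks, with $\|t\|_1\le R^5$. Suppose that its vector of block sums is a linear combination of relations whose coefficients have total absolute value at most $R^3$. Then $t$ is negligible. In particular, the change made by Steps 1--3 is negligible.
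\end{claim}

\begin{proof}
We have $\one^Tt=0$, so $|\gamma^Tt|\le\sum_ir_i|t_i|\le R^5R^{-6d-3}\le1/R$. By \eqref{eq:lip}, replacing each $A_i$ by the matrix $\bar A_j$ of its block changes $\cA t$ by $\mO(R^5R^{-6})$. After this replacement the norm is at most $R^3R^{-4}$.

Step 1 and the reduction in Step 3 preserve $\cA w$, and therefore also $\gamma^Tw$. The change in Step 2 has $\ell_1$ norm at most $R\cdot KR\le R^3$, and its coefficients $\tau_j$ sum to at most $R$. The final rounding has $\ell_1$ norm at most $2R^2$ and zero block sums.
\end{proof}

\begin{claim}\label{cl:structure}
For some triple $(\cI,H,v)$ examined by Algorithm \ref{alg:main}, the set $Z(\cI,H,v)$ contains a binary design $z'$ such that $z'-z^*$ is negligible.
\end{claim}

\begin{proof}
We modify $z^*$ in four stages, each of which preserves the number of sensors.

\emph{Choosing $\cI$ and $H$.} Call a block \emph{low} if it has fewer than $R^2$ sensors, \emph{high} if it has fewer than $R^2$ vacant points, and \emph{mixed} otherwise. Start with $\cI=\emptyset$ and repeat the following.
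\begin{enumerate}
\item[(i)] If some isolated block is mixed, add its index to $\cI$.
\item[(ii)] Otherwise let $H$ index the high isolated blocks. If $H$ is a pattern, stop. If not, some relation $y$ supported on isolated indices is nonpositive on the high blocks and nonnegative on the low ones. Change the number of sensors in each $S_j$ by $R^2y_j$. Since $|y_j|\le R$ and $|S_j|\ge3R^3$, this is possible and makes every block in the support of $y$ mixed. Add one of these indices to $\cI$.
\end{enumerate}
Adding an isolated index keeps $\cI$ independent, so fewer than $K$ indices are added. A block is mixed when it enters $\cI$ and is not changed afterwards. The total change has $\ell_1$ norm at most $K\cdot R^2\cdot KR\le R^5$, and its coefficients sum to at most $KR^2\le R^3$. It is negligible by Claim \ref{cl:moves}. At the end the blocks in $\cI$ are mixed, the blocks in the pattern $H$ are high, and the other isolated blocks are low. Let $V$ be the reserved set for this $\cI$.

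\emph{Expensive points.} By Claims \ref{cl:gap} and \ref{cl:local}, the design differs from $z^\circ$ at $\mO(R^{6d+3})$ expensive points, and hence at no more than $R^{6d+4}$. In each fine cell, and for each value of $z^\circ$, relocate these differences to the expensive points with the smallest $r_i$. Those points are reserved by (V2). By \eqref{eq:reduced}, the linear term does not increase. By \eqref{eq:lip}, the image under $\cA$ changes by $\mO(R^{6d+4}R^{-6d-5})=\mO(1/R)$.

\emph{Isolated and dependent blocks.} In a low isolated block, move each unreserved sensor to a vacant reserved point of the same piece. Rule (V3) leaves enough room. In a high isolated block, do the same with the vacancies.

Now let $j$ be dependent, and consider a piece of $S_j$ with $u$ unreserved points, $u'$ reserved points and $s$ sensors. By moves inside the piece, the number of unreserved sensors can take any integer value in
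\[
[\max(0,s-u'),\ \min(u,s)].
\]
This interval contains $0$, or contains $u$, or has length $u'\ge\mu_j$. By (V4) it contains a multiple of $\mu_j$ in each case. Summing over pieces, the attainable values of $k_j$ form an interval of integers that contains a multiple of $\mu_j$. Moving one sensor at a time in its direction, we reach a multiple of $\mu_j$ in fewer than $\mu_j\le R$ moves.

This stage makes at most $MR^2\le R^{6d+2}$ moves, each between two cheap points of one fine cell. A move changes the linear term by at most $2R^{-6d-3}$, and the image under $\cA$ by $\mO(R^{-6d-5})$. The total change is negligible.

\emph{Reserved points.} Replace the restriction of the design to $V$ by the vector $v\in\mathcal L$ supplied by Claim \ref{cl:dp}. This change is negligible, and the resulting design lies in $Z(\cI,H,v)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f\in\cK$ and $1\le n_0<n$, and let $L$ be a positive integer with $\log\log n\le L\le\frac12\log n$. A deterministic algorithm computes, in time $n^{1-1/d}\exp(\mO(L^{d+1}))$, a binary design $z$ with exactly $n_0$ sensors such that
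\[
\phi(z)\le\pint+e^{-L}n^{-2}\qquad\text{and}\qquad\phi(z)\le\prel+\mO(n^{-2}).
\]
In particular, for every $\delta>0$ there is $c>0$ such that time $\mO(n^{1-1/d+\delta})$ suffices for
\[
\phi(z)-\pint\le n^{-2}\exp\big(-c(\log n)^{1/(d+1)}\big).
\]
\end{theorem}

\begin{proof}
Take the triple and the design $z'$ of Claim \ref{cl:structure}. By Claims \ref{cl:gap} and \ref{cl:local}, $\cE(z')\le\cE(z^*)+\mO(1/R)$ and $\|U(z')\|=\mO(1)$. So $U(z')\in\cU$, and $z'$ is feasible for \eqref{eq:milp}. By Claim \ref{cl:milp} and \eqref{eq:model}, the point $w$ computed for this triple satisfies $\cE(w)\le\cE(z^*)+\mO(1/R)$. By Claims \ref{cl:moves} and \ref{cl:local}, the same bound holds for its rounding, and hence for the output $z$. With \eqref{eq:surrogate} we obtain
\[
\phi(z)\le\pint+\frac{C}{Rn^2}
\]
for a constant $C$. Choose an integer $R$ between $\max(Ce^L,(\log n)^{3d})$ and twice that number. Then $R\le n^{2/3}$ and $\log R=\mO(L)$, so \eqref{eq:time} is the stated running time. The comparison with $\prel$ follows from Claim \ref{cl:gap}. For the last statement take $L=\lceil c(\log n)^{1/(d+1)}\rceil$ with $c$ small.
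\end{proof}

\section{Lower Bounds}\label{sec:lower}

Write $x^{(1)},\dots,x^{(d)}$ for the coordinates of $x$. The functions $1$ and $\sqrt2\cos(\pi kt)$, $1\le k<\nu$, are orthonormal for the uniform probability measure on the one-dimensional mesh. Let $\varphi_0=1,\varphi_1,\dots,\varphi_J$ be distinct tensor products of them. Our kernels have the form $f(x,y)=\sum_{l=0}^J\alpha_l(x)\varphi_l(y)$, for which
\begin{equation}\label{eq:finite}
\phi(w)=\Phi\Big(\frac1n\sum_iw_i\,\alpha(x_i)\alpha(x_i)^T\Big)+n-J-1 .
\end{equation}

\subsection{Order of the Integrality Gap}

\begin{claim}\label{cl:gaplower}
There is a fixed $f\in\cK$ such that $\pint-\prel\asymp n^{-2}$ whenever $4$ divides $\nu$ and $n_0=n/2+1$.
\end{claim}

\begin{proof}
Take $J=1$, $\varphi_1(y)=\sqrt2\cos(\pi y^{(1)})$ and $\alpha(x)=\sigma(1,x^{(1)}-\frac12)$, with $\sigma>0$ small enough that $f\in\cK$. Put $s_i=x_i^{(1)}-\frac12$ and $\bar s=\frac14-\frac1{2\nu}\ge\frac18$. Let $w$ equal $1$ where $|s_i|>\frac14$, equal $\frac12$ at one point with $s_i=\bar s$ and at one with $s_i=-\bar s$, and vanish elsewhere. This is a design, and its matrix in \eqref{eq:finite} is diagonal. The gradient of $\Phi$ there is diagonal, with negative entries of order one.

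Let $z$ be a binary design and $t=z-w$. Then $\sum_it_i=0$ and $t_i(\bar s^2-s_i^2)\ge0$ for all $i$. Taylor's formula and \eqref{eq:deriv} give, for a constant $c>0$,
\[
n^2\big(\phi(z)-\phi(w)\big)\ge c\,n\sum_i|t_i|\,\big|\bar s-|s_i|\big|+c\Big(\sum_it_is_i\Big)^2 .
\]
Since $n_0$ is odd, $\sum_it_i\sgn s_i=\sum_iz_i\sgn s_i$ is odd. Hence $|\sum_it_is_i|+\sum_i|t_i|\,|\bar s-|s_i||\ge\bar s$, and the right side above is at least a positive constant. The upper bound is Claim \ref{cl:gap}.
\end{proof}

\subsection{From a Formula to a Linear System}

By the sparsification lemma, the Exponential Time Hypothesis (ETH) implies that for some $\delta_0>0$ no deterministic algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $\mO(e^{\delta_0m})$ \cite{IPZ}. We encode such a formula, with $m$ large, in a kernel. The first step packs its bits into integers. We use Bene\v{s}'s theorem \cite{Benes}: every permutation of $\{0,1\}^k$ is a product of $2k-1$ layers, computable in time polynomial in $2^k$, each of which exchanges some pairs of indices that differ only in one fixed bit.

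\begin{lemma}\label{lem:words}
From a 3-CNF formula with $m$ clauses one can compute in polynomial time a power of two $b$ with $b^{d+1}\asymp m\log m$, an integer $J\le b^d+1$, and vectors $c_1,\dots,c_{b^d},\tau\in\Z^J$ of norm $e^{\mO(b)}$, with the following properties. The last entry of each $c_j$ is $0$, and the last entry of $\tau$ is $k_*=b^{d+1}/2$. With $e_J$ the last unit vector, the system
\begin{equation}\label{eq:system}
\sum_{j=1}^{b^d}\sum_{l=0}^{b-1}k_{jl}\,(e_J+8^lc_j)=\tau
\end{equation}
has a solution in nonnegative integers if and only if the formula is satisfiable. Every such solution is binary.
\end{lemma}

\begin{proof}
Repeat literals and clauses so that every clause has three literals and $m$ is a power of two. Let $b\le m$ be a power of two. A \emph{word} is a number $\sum_{l<b}k_l8^l$ with $k_l\in\{0,1\}$. Let $\mathbb{I}=\sum_{l<b}8^l$. We store a vector of $m$ bits in $m/b$ unknown words. Three operations can be expressed by linear equations in words.
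\begin{itemize}
\item A sum of at most seven words has no carries. An equation between two such sums therefore holds digit by digit.
\item For a constant word $\chi$, the equations $u=u'+u''$, $u'+v'=\chi$ and $u''+v''=\mathbb{I}-\chi$ split $u$ into its digits $u'$ inside the mask $\chi$ and its digits $u''$ outside. The word $v'$ holds the negated digits inside the mask.
\item The equation $u'=8^hu$, or $u=8^hu'$, shifts a word by $h<b$ places, provided that no nonzero digit leaves the word.
\end{itemize}
To apply one Bene\v{s} layer to a bit vector, split it into the bits that stay, move up and move down, shift the last two parts, and add. A move by a power of two less than $b$ stays inside a word, and a longer move only renames words. So any fixed permutation of $4m$ bits needs $\mO((m/b)\log m)$ words and equations.

Let $u^1,u^2,u^3\in\{0,1\}^m$ hold the values of the variables in the three positions of the clauses, and append $m$ padding bits. Require this vector to be fixed by a permutation that cycles through the occurrences of each variable. Use the masks of negated positions to form the vectors $\hat u^1,\hat u^2,\hat u^3$ of literal values. Finally require $\hat u^1+\hat u^2+\hat u^3=\one+v+v'$ for two new bit vectors $v,v'$. These equations are solvable in words exactly when the formula is satisfiable.

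The numbers of unknowns and equations are at most $C_0(m/b)\log m$ for an absolute constant $C_0$. Take the least power of two $b$ with $b^{d+1}\ge2C_0m\log m$; for large $m$ it satisfies $b\le m$. Add unused unknowns until there are exactly $b^d/2$. For each unknown $u$ add another unknown $\bar u$ and the equation $u+\bar u=\mathbb{I}$. Substitute $\sum_lk_{jl}8^l$ for the $j$th unknown, and append the equation $\sum_{j,l}k_{jl}=k_*$. This is a system of the form \eqref{eq:system}, and every solution in words solves it.

Conversely, take a solution in nonnegative integers. Each pair $u,\bar u$ expresses $\mathbb{I}$ as a sum of powers of $8$. Carrying reduces the number of terms, so there are at least $b$ terms, with equality only if each of $8^0,\dots,8^{b-1}$ occurs once. The last equation forces equality for every pair. Thus all $k_{jl}$ are binary and all unknowns are words.
\end{proof}

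\subsection{From the Linear System to an Analytic Kernel}

We choose large integer constants $C_1,C_2,C_3$ in this order, and put
\[
\Lambda=2^{C_1b},\qquad\vartheta=\Lambda^{-3},\qquad\epsilon=\Lambda^{-6},\qquad\kappa=2^{-C_2b^2}.
\]
Let $\nu$ be any power of two with $n=\nu^d\ge\exp(C_3b^2)$, and let $n_0=n/2$. Put $\omega=\frac12-\frac1{2\nu}$, and let $\bar z$ be the design that selects all points with $x^{(1)}\le\omega$. Define
\[
\Xi=\Big\{\frac34+\frac1{2\nu}+\frac k{8b}:0\le k<b\Big\},\qquad\Xi^d=\{s_1,\dots,s_{b^d}\},\qquad s_{jl}=s_j+(\vartheta8^l,0,\dots,0),
\]
where $0\le l<b$. The set $\cS=\{s_{jl}\}$ consists of mesh points. The number of sensors near $s_{jl}$ will represent $k_{jl}$. We need two polynomials.

\medskip\noindent\textbf{A polynomial that encodes the system.} Let $h:\R^d\to\R^J$ satisfy
\[
h=0\ \text{ on }\{x^{(1)}=\omega\},\qquad h(s_j)=\vartheta e_J,\qquad\partial_1h(s_j)=c_j .
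\]
We take $h$ to be $x^{(1)}-\omega$ times a tensor interpolant on $\Xi^d$, of Hermite type in the first variable and of Lagrange type in the others. The $k$th node $\zeta\in\Xi$ satisfies
\begin{equation}\label{eq:nodes}
\prod_{\zeta'\in\Xi\setminus\{\zeta\}}|\zeta-\zeta'|=\frac{k!\,(b-1-k)!}{(8b)^{b-1}}\ge e^{-\mO(b)}.
\end{equation}
So $h$ and its first two derivatives are bounded by $e^{\mO(b)}$ on $\cD^d$, uniformly for $\vartheta\le1$. Since $J<(2b)^d$, we may choose $\varphi_0,\dots,\varphi_J$ with all frequencies less than $2b$. Fix $C_1$ so that $\Lambda$ bounds $64^b$ and $\|\tau\|$, and also bounds $\sum_l|\varphi_l|$, $h$ and the first two derivatives of $h$ on $\cD^d$.

\medskip\noindent\textbf{A polynomial that penalizes other locations.} The set $\cS$ is a Cartesian product. Let $p_k$ be the monic polynomial whose simple roots form its $k$th factor. Thus $p_1$ has degree $b^2$ and the others have degree $b$. Put
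\[
p(x)=\kappa\,(x^{(1)}-\omega)\sum_{k=1}^dp_k(x^{(k)})^2 .
\]
For large $C_2$ we have
\begin{align}
|p(x)|&\le\epsilon^4\,|x^{(1)}-\omega| &&\text{on }\cD^d,\label{eq:pupper}\\
|p(x)|&\ge e^{-\mO(b^2)}\,|x^{(1)}-\omega|\,\dist(x,\cS)^2 &&\text{on }[0,1]^d.\label{eq:plower}
\end{align}
The first bound holds because $|p_k|\le e^{\mO(b^2)}$ on $\cD$. For the second, let $\zeta$ be the root of $p_k$ nearest to a real number $t$. Every other root satisfies $|t-\zeta'|\ge|\zeta-\zeta'|/2$, so $|p_k(t)|\ge2^{-b^2}|p_k'(\zeta)|\,|t-\zeta|$. For $k\ge2$, \eqref{eq:nodes} bounds $|p_k'(\zeta)|$ from below. The roots of $p_1$ form $b$ clusters of $b$ points, each of width at most $1/(16b)$. The cluster of $\zeta$ contributes a factor at least $\vartheta^b$ to $|p_1'(\zeta)|$. By \eqref{eq:nodes}, the other clusters contribute at least $(e^{-\mO(b)})^b$. This proves \eqref{eq:plower}, with a constant independent of $C_3$.

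\medskip\noindent\textbf{The kernel.} Fix a rational $\sigma$ with $0<\sigma\le\min(c_f,1)/4$, and define
\[
g_0=\big(1-p-\epsilon^2h^Th\big)^{1/2},\qquad g=\sigma\begin{pmatrix}g_0\\ \epsilon h\end{pmatrix},\qquad\Sigma(v)=\begin{pmatrix}0&v^T\\ v&0\end{pmatrix}.
\]
On $\cD^d$ the function $g_0$ is holomorphic and equals $1+\mO(\Lambda^{-10})$. With $e_0$ the first unit vector of $\R^{1+J}$,
\begin{equation}\label{eq:ggT}
g^Tg=\sigma^2(1-p),\qquad gg^T=\sigma^2\big(e_0e_0^T+\epsilon\,\Sigma(h)\big)+\mO(\Lambda^{-10}).
\end{equation}
Taylor's formula at $s_j$ shows that for $\|x-s_{jl}\|\le\Lambda^{-5}$,
\begin{equation}\label{eq:near}
h(x)\ \text{ and }\ g_0(x)h(x)\ \text{ both equal }\ \vartheta\big(e_J+8^lc_j+\mO(1/\Lambda)\big).
\end{equation}
Indeed, the quadratic remainder and the displacement from $s_{jl}$ each contribute $\mO(\Lambda^{-4})$.

A linear change of variables now prescribes the gradient of the objective exactly. Let
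\[
G=\frac1n\Big(\sum_i\bar z_i\,g(x_i)g(x_i)^T+\sigma^2\epsilon\vartheta\,\Sigma(\tau)\Big),\qquad\psi(t)=\frac2{1+\sqrt{1-4t}},\qquad B=\psi(G),
\]
and take $\alpha=Bg$ in \eqref{eq:finite}. We have $G=\frac12\sigma^2e_0e_0^T+\mO(\Lambda^{-5})$, so $\|G\|\le\frac1{16}$ and the power series of $\psi$ converges at $G$. The matrices $B$ and $B^{-1}$ have operator norm at most $2$, and $\alpha=\sigma\psi(\sigma^2/2)e_0+\mO(\Lambda^{-5})$ on $\cD^d$. Hence $|f|\le2\sigma+\mO(\Lambda^{-4})\le c_f$, and $f\in\cK$.

The oracle for $f$ can be simulated in time polynomial in $m$, $\log n$, the query length and the number of requested bits. To do so, truncate the geometrically convergent series for $g_0$ and $\psi$, and evaluate the sum in $G$ by power sum formulas in each coordinate.

\begin{claim}\label{cl:decode}
Suppose that the formula is satisfiable and that a binary design $z$ satisfies $\phi(z)\le\pint+\Lambda^{-19}n^{-2}$. Assign each sensor with $x^{(1)}>\frac58$ to the nearest $s_{jl}$. Then the resulting counts $k_{jl}$ solve \eqref{eq:system}.
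\end{claim}

\begin{proof}
The identity $1+t\psi(t)^2=\psi(t)$ gives $\Id+BGB=B$, and so
\begin{equation}\label{eq:gradB}
\nabla\Phi(BGB)=-B^{-2}.
\end{equation}
For any binary design $z$ put $t=z-\bar z$ and
\[
\Delta=\sum_it_i\,g(x_i)g(x_i)^T-\sigma^2\epsilon\vartheta\,\Sigma(\tau).
\]
The matrix in \eqref{eq:finite} is $BGB+B\Delta B/n$. We have $\sum_it_i=0$ and $t_ip(x_i)\ge0$, so \eqref{eq:ggT} gives $-\tr\Delta=\sigma^2\sum_i|t_ip(x_i)|$. Let $\phi_*=\Phi(BGB)+n-J-1$. By \eqref{eq:gradB} and \eqref{eq:deriv},
\begin{equation}\label{eq:energy}
n^2\big(\phi(z)-\phi_*\big)\asymp n\sum_i|t_ip(x_i)|+\|\Delta\|^2 .
\end{equation}

We first bound $\pint$. Take a binary solution of \eqref{eq:system}. Add to $\bar z$ the $k_*$ points $s_{jl}$ with $k_{jl}=1$, at which $p$ vanishes. Remove the $k_*$ sensors of $\bar z$ nearest to the hyperplane $x^{(1)}=\omega$. Each mesh layer has $n/\nu$ points, so the removed sensors lie within $k_*/n$ of this hyperplane. By \eqref{eq:pupper}, the first term of \eqref{eq:energy} is at most $\epsilon^4k_*^2$. By \eqref{eq:near} and the vanishing of $h$ on the hyperplane,
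\[
\sum_it_ih(x_i)=\vartheta\tau+\mO(k_*\Lambda^{-4})+\mO(\Lambda k_*^2/n).
\]
Then \eqref{eq:ggT} gives $\|\Delta\|=\mO(k_*\Lambda^{-10})$. Therefore $n^2(\pint-\phi_*)=\mO(k_*^2\Lambda^{-20})$, which is at most $\Lambda^{-19}$ for large $m$.

Now let $z$ be as in the claim. The left side of \eqref{eq:energy} is at most $2\Lambda^{-19}$. Since $\epsilon\vartheta=\Lambda^{-9}$, we get $\|\Delta\|=o(\epsilon\vartheta)$ as $m\to\infty$. By \eqref{eq:plower}, for large $C_3$ we also get
\[
\sum_i|t_i|\,|x_i^{(1)}-\omega|\,\dist(x_i,\cS)^2\le e^{\mO(b^2)}/n\le\Lambda^{-11}.
\]
Points with $x_i^{(1)}\le\frac58$ are at distance at least $\frac18$ from $\cS$, and $\|h(x_i)\|\le\Lambda|x_i^{(1)}-\omega|$. Together they contribute $\mO(\Lambda^{-10})$ to $\sum_it_ig_0(x_i)h(x_i)$. Every other point with $t_i\ne0$ has $t_i=1$ and lies within $\Lambda^{-5}$ of $\cS$. Let $k=\sum_{j,l}k_{jl}$ be the number of these points. Dividing the off-diagonal block of $\Delta$ by $\sigma^2\epsilon\vartheta$ and using \eqref{eq:near}, we find
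\[
\sum_{j,l}k_{jl}(e_J+8^lc_j)-\tau=o(1)+\mO(k/\Lambda).
\]
The last coordinate reads $k-k_*=o(1)+\mO(k/\Lambda)$, so $k\le2k_*$. The left side is then an integer vector of norm $o(1)$, and hence is zero.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume ETH. The following statements hold for every choice of $\rho$ and $c_f$, even when $n_0=n/2$.
\begin{enumerate}
\item[(a)] For every $d\ge1$, the factor $\exp(\mO(L^{d+1}))$ in Theorem \ref{thm:main} cannot be replaced by $\exp(o(L^{d+1}/\log L))$.
\item[(b)] Let $d\ge2$, and let $L(n)/(\log n\,\log\log n)^{1/(d+1)}\to\infty$. No deterministic algorithm with running time polynomial in $n$ returns, for all $f\in\cK$, a binary design with $\phi(z)\le\pint+e^{-L(n)}n^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $L_b=\lceil19\log\Lambda\rceil\asymp b$. Given a formula, run the supposed algorithm on the kernel above. Accept if its output has exactly $k_*$ sensors with $x^{(1)}>\frac58$ and their counts solve \eqref{eq:system}. By Lemma \ref{lem:words} and Claim \ref{cl:decode}, this decides satisfiability whenever the error is at most $e^{-L_b}n^{-2}$. The total time is polynomial in $m$, $\log n$ and the running time of the algorithm.

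For (a), take $L=L_b$ and the least admissible $n$. Then $\log n\asymp b^2$, so $L$ lies in the range of Theorem \ref{thm:main}. Also $L^{d+1}/\log L\asymp m$. The factor $n^{1-1/d}$ equals $1$ if $d=1$, and is $e^{\mO(b^2)}=e^{o(m)}$ if $d\ge2$. Satisfiability would be decided in time $e^{o(m)}$, contrary to ETH.

For (b), fix $\delta>0$ and take the least power of two $\nu$ with $n\ge e^{\delta m}$. Since $d\ge2$, we have $b^2=o(m)$, so this $n$ is admissible for large $m$. Moreover $\log n\,\log\log n$ has the order of $\delta m\log m$, so $L(n)\ge L_b$ for large $m$. Satisfiability would be decided in time $\mO(e^{C\delta m})$, with $C$ independent of $\delta$. For small $\delta$ this contradicts ETH.
\end{proof}

\section{Discussion}\label{sec:disc}

For $d\ge2$ and under ETH, Theorems \ref{thm:main} and \ref{thm:lower} identify the smallest worst-case error attainable in polynomial time as
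\[
n^{-2}\exp\big(-(\log n)^{1/(d+1)+o(1)}\big),
\]
and sublinear time already attains it. The two bounds differ by a factor $(\log\log n)^{1/(d+1)}$ inside the exponential. This factor comes from the routing in Lemma \ref{lem:words}, and it resembles the logarithmic loss in lower bounds for sparse constraint satisfaction \cite{Marx}. The hardness result concerns the class $\cK$ as a whole, and a particular kernel may be easier. For $d=1$ we prove only part (a) of Theorem \ref{thm:lower}, so a much smaller error in polynomial time is not excluded there.

Our guarantees are for Algorithm \ref{alg:main}; we do not claim them for sum-up rounding. The algorithm uses the ellipsoid method and a large enumeration. Its constants are far too large for direct use, and we have not implemented it. Natural next steps are a practical version, the corresponding threshold for kernels of finite smoothness, and the nonsmooth E-optimal criterion.

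\appendix
\section{The Algorithm and Lower Bounds for D-optimal Design}\label{app:D}

Theorems \ref{thm:main} and \ref{thm:lower} and Claim \ref{cl:gaplower} also hold for $\phi(w)=\log\det(F^TWF+\Id_n)^{-1}$. The proofs need only the following changes.

\subsection{Derivatives}

Take $\Phi(X)=-\log\det(\Id+X)$ and $Y=(\Id+X)^{-1}$. Then
\[
\nabla\Phi(X)=-Y,\qquad D^2\Phi(X)[U,U]=\|Y^{1/2}UY^{1/2}\|^2,\qquad D^3\Phi(X)[U,U,U]=-2\tr\big((YU)^3\big).
\]
So \eqref{eq:deriv} holds, and the gradient has operator norm at most one on positive semidefinite matrices. The gradient and Hessian are rational at rational $X$.

\subsection{Algorithm and Error Analysis}

Zero eigenvalues no longer contribute, so we drop the constant $n-N$ from $\phi_s$. The convex extension of $\Phi$ uses $-\lambda$ in place of $-\log(1+\lambda)$ for $\lambda<0$. The last step of Algorithm \ref{alg:main} compares rational determinants. The rest of \S\S\ref{sec:interp}--\ref{sec:error} is unchanged.

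\subsection{Lower Bounds}

Drop the constant $n-J-1$ from \eqref{eq:finite} and from $\phi_*$. In Claim \ref{cl:gaplower} the gradient is again diagonal, with negative entries of order one. In the construction of the kernel, take $\psi(t)=(1-t)^{-1/2}$. Then $\Id+BGB=B^2$, so \eqref{eq:gradB} still holds, and the rest of \S\ref{sec:lower} is unchanged.

\end{document}
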